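# Gibbs Sampling for Binomial Multifractal Models: Mixing Bounds Polynomial in the Number and Duration of Components

Claude

*Autonomous unpublished manuscript*

## Abstract

The Markov-switching multifractal (MSM) model is a standard model of volatility, but its likelihood is computed by a filter whose cost is exponential in the number of components. The single-site Gibbs sampler is cheap to run, but general convergence bounds for it are also exponential. We show that, for binomial multipliers and Gaussian or Student innovations, its relaxation time in sweeps is bounded by a polynomial in the number of components, the duration of the slowest component and the ratio of the two multiplier values. The bound holds for every data set and does not grow with the sample size. It follows from a variance inequality for independent persistent two-state chains observed through log-concave functions of their sum. The sampler therefore estimates the true score, with controlled simulation error and no false constraint on the parameters. In contrast, evaluating the Gaussian MSM likelihood to arbitrary precision is #P-hard, even on a parameter set where the sampler mixes in polynomial time.

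## 1 Introduction

The Markov-switching multifractal (hereafter, MSM) model of Calvet and Fisher (2004) writes volatility as a product of $\bar k$ independent two-state components, which switch at geometrically spaced frequencies. It has five parameters but $2^{\bar k}$ latent states. Even when the product form of the transition matrix is exploited, as in Ghahramani and Jordan (1997), filtering $T$ observations takes about $\bar k2^{\bar k}T$ operations.

This cost has shaped how the model is estimated. Lux (2008) uses moment conditions. Czellar, Frazier and Renault (2020) (hereafter, CFR) compute a pseudo-score under the false constraint $\bar k=2$ and remove the resulting bias by simulation. On daily S&P500 returns they estimate $\bar k=18$. They trace the efficiency loss of their estimator to the use of this proxy in place of the true score at the true parameter.

The true score is the conditional expectation of the latent score given the data. It can be simulated by the single-site Gibbs sampler, which redraws one component at one date, at a cost of order $\bar kT$ per sweep. The question is how many sweeps are needed. Persistence ties each component to its own past and future, while the data tie the components to each other at every date. In general factorial hidden Markov models, such samplers can be trapped by competing explanations of the same data (Titsias and Yau, 2017; Märtens, Titsias and Yau, 2017).

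Our main result is that the binomial MSM model has no such traps beyond those explained by a fixed power of its longest duration. Let $\gamma_1$ be the smallest renewal probability and let $m_0$ and $2-m_0$ be the multiplier values. With Gaussian or Student innovations, for any data, the relaxation time is at most a constant times

$$\sqrt{\frac{m_0}{2-m_0}}\;\frac{\bar k^{3}}{\gamma_1^{6}}\;\min\Big\{T,\frac{\bar k^{8}}{\gamma_1^{4}}\Big\}$$

sweeps. To our knowledge, this is the first polynomial bound for this sampler that requires neither weak persistence nor weakly informative data. It rests on two properties.

- First, the problem can be reduced to a smaller one by conditioning on the sum of two independent draws. Each reduction loses at most half of the variance, and an exact counting inequality returns this factor of two. The reduction can thus be repeated until only two latent paths remain.
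- Second, these two paths differ along a single closed curve. The curve may cross a given date many times. Nevertheless, by the mountain-climbing theorem, one path can be turned into the other with at most two extra switches open at any moment.

For a fixed spacing of frequencies, $1/\gamma_1$ grows geometrically with $\bar k$, and some power of it is unavoidable for this sampler. The bound is polynomial in $\bar k$ and $T$ when $m_0$ stays away from 2 and the slowest component renews about once or more in the sample. The estimates of CFR give $T\gamma_1\approx1.4$. Our exponents are not sharp, and the bound is too large to serve as a stopping rule.

Section 2 sets out the class of models, states the variance inequality and relates it to other methods. Section 3 derives the convergence of the Gibbs sampler. Section 4 applies the results to the MSM model and shows that exact evaluation is hard. Section 5 concludes. All proofs are in Appendices A and B.

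## 2 Gibbs Sampling vs Exact Filtering

### 2.1 Model Setup: Sums of Two-State Chains

A *site* is a pair $(k,t)$, with component $k\le K$ and date $t\le T$. A configuration $s$ assigns $s_{k,t}\in\{0,1\}$ to each site, and $N_t(s)=\sum_k s_{k,t}$. With the data and parameters held fixed, the conditional law of the latent path is

$$\pi(s)=\frac1Z\prod_{k,t}\nu_{k,t}(s_{k,t})\prod_{k,\,t<T}P_{k,t}(s_{k,t},s_{k,t+1})\prod_{t}f_t(N_t(s)).\tag{1}$$

Here $P_{k,t}$ is a transition matrix and $f_t(n)\ge0$ is the density of observation $t$ when $N_t=n$. The factors $\nu_{k,t}\ge0$ are arbitrary. They carry the initial distributions and allow us to condition on some sites. The constant $Z$, assumed positive, is the likelihood.

**Assumption A1 (*Persistence*):** Each $P_{k,t}$ has positive entries and, for some $\delta\in(0,1]$,

$$\delta\le\delta_{k,t}:=\frac{P_{k,t}(0,1)P_{k,t}(1,0)}{P_{k,t}(0,0)P_{k,t}(1,1)}\le1 .$$

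The upper bound says that each component has nonnegative serial correlation. When $T=1$ we take $\delta=1$.

**Assumption A2 (*Log-Concavity*):** Each $f_t$ is log-concave on $\{0,\dots,K\}$, without internal zeros.

We use this in the form $f_t(m)f_t(n)\le f_t(m+1)f_t(n-1)$ for $m<n$.

**Assumption A3 (*Upward Flips*):** For some $\eta\in(0,1]$, $\pi(s')\ge\eta\,\pi(s)$ whenever $s'$ is obtained from $s$ by raising one site from 0 to 1.

Assumption A3 is one-sided. Lowering a site may reduce $\pi$ by an arbitrary factor, as it does after a large return.

### 2.2 Illustrative Examples

**Example 1: *MSM Model*.** Returns are $y_t=\sigma_tu_t$, where the $u_t$ are i.i.d. Gaussian or Student, and

$$\sigma_t^2=\sigma^2m_0^{N_t}(2-m_0)^{\bar k-N_t},\qquad 1<m_0<2 .$$

There are $K=\bar k$ components, each initially uniform on $\{0,1\}$. At each date, component $k$ is redrawn uniformly with probability $\gamma_k=\bar\gamma b^{k-\bar k}$, where $\bar\gamma\in(0,1]$ and $b>1$. Assumption A1 holds with $\delta=\{\gamma_1/(2-\gamma_1)\}^2\ge\gamma_1^2/4$.

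The innovation density $\varphi$ is even and $x\mapsto\log\varphi(e^x)$ is concave. Since $\log\sigma_t$ is affine in $N_t$, the function $f_t=\varphi(y_t/\sigma_t)/\sigma_t$ satisfies Assumption A2.

Write $\lambda=\{(2-m_0)/m_0\}^{1/2}$. Since $\varphi(u)$ decreases in $|u|$, we have $f_t(n+1)\ge\lambda f_t(n)$. A flip changes at most two transition factors, each by a ratio of at least $\delta^{1/2}$. Hence Assumption A3 holds with $\eta=\lambda\delta$, whatever the data.

**Example 2: *Multifractal Durations*.** Consider the model of Chen, Diebold and Schorfheide (2013) with binomial multipliers. A duration is exponential, with intensity proportional to their product. After exchanging the labels 0 and 1, the same argument gives Assumptions A1–A3 with $\eta=\lambda^2\delta$.

**Example 3: *Aggregate Counts*.** Each of $K$ independent workers is employed or unemployed. Transition probabilities depend on observed characteristics and satisfy Assumption A1. Only total employment is recorded, either exactly or with independent Gaussian errors. Assumption A2 holds in both cases. Assumption A3 generally fails for exact counts.

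### 2.3 Flips, Swaps and the Variance Inequality

**Definition 1:** A *move at date $t$* is an unordered pair of configurations that differ either at a single site of date $t$ (a *flip*), or by exchanging unequal values at two sites of date $t$ (a *swap*). For a real function $g$ of the configuration, put

$$\mathcal E_t(g)=\sum_{\text{moves }\{s,s'\}\text{ at date }t}\min\{\pi(s),\pi(s')\}\,\{g(s)-g(s')\}^2 .$$

The general result is the following.

**Proposition 1:** *Under Assumptions A1 and A2, every $g$ satisfies*

$$\operatorname{Var}_\pi(g)\le\Lambda\sum_{t=1}^T\mathcal E_t(g),\qquad \Lambda=\frac{K^2}{\delta^{2}}\min\Big\{T,\ \frac{4000\,K^8}{\delta^{2}}\Big\}.$$

The constant does not depend on the $f_t$ or the $\nu_{k,t}$. The data need not come from the model, so the result applies under misspecification and at false parameter values.

### 2.4 Comparison with Other Approaches

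**General mixing bounds.** The standard path argument rewrites a configuration from left to right, and its cost is exponential in the width of the model (Berger et al., 2005). Here it may open a switch in all $K$ components at once, which costs a power of $\prod_k\gamma_k^{-1}$. The bounds of De Sa et al. (2015) likewise need bounded width and bounded interactions.

**Unwinding cycles.** Jerrum and Sinclair (1989) connect two configurations by reversing the cycles on which they differ, and McQuillan (2013) gives a general condition under which this works. We use their device of working with pairs of configurations. Two obstacles remain. Log-concavity does not supply the cycle decomposition that their method needs, and we replace it by an induction. Also, reversing part of a cycle changes the counts $N_t$ over many dates, and we avoid this by keeping the two ends of the reversed part at the same time.

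**Enlarged state spaces.** Jerrum, Sinclair and Vigoda (2004) approximate the permanent with a chain that visits defective configurations and uses tuned weights. OpenAI (2026) and Chen and Liu (2026) give approximation schemes for the common bases of two matroids. The model (1) has a network-flow structure, so such schemes may be adaptable to it, and we claim no priority for approximability as such. They do not bound the mixing time of the ordinary Gibbs sampler for (1).

## 3 Convergence of the Gibbs Sampler

### 3.1 Relaxation and Mixing Times

One *update* picks a site uniformly and redraws it from its conditional law under $\pi$. A *sweep* is $KT$ updates. Let $\operatorname{Var}_i$ denote the conditional variance given all sites other than $i$. The relaxation time $\tau$, in sweeps, is the least constant such that

$$\operatorname{Var}_\pi(g)\le\tau\sum_iE_\pi\operatorname{Var}_i(g)\quad\text{for all }g .$$

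Equivalently, one update has spectral gap $1/(KT\tau)$.

**Proposition 2:** *Under Assumptions A1–A3, $\tau\le4K\Lambda/\eta$. Started from the configuration $\mathbf 1$ with all sites equal to one, the sampler is within total variation distance $\epsilon$ of $\pi$ after*

$$\Big\lceil \frac{4K\Lambda}{\eta}\Big\{\frac{KT}{2}\log\frac2\eta+\log\frac1\epsilon\Big\}\Big\rceil$$

*sweeps.*

If Assumption A3 fails, swaps can be used directly. Pick uniformly a set of one or two sites of the same date. If reversing their values is a move, accept it with the Metropolis probability. This chain has Dirichlet form $2\sum_t\mathcal E_t/\{TK(K+1)\}$. By Proposition 1, its spectral gap is at least $1/(K^2T\Lambda)$. This covers the exact counts of Example 3.

### 3.2 Role of the Assumptions

Some dependence on persistence is necessary. Take the MSM transitions, $T\ge2$ and $f_t\equiv1$. The function $g=s_{1,1}$ has variance $1/4$ and $\sum_iE_\pi\operatorname{Var}_i(g)\le\gamma_1/2$. Hence $\tau\ge1/(2\gamma_1)$.

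Log-concavity cannot be dropped. Take $T=1$, uniform initial laws and $f_1(n)=\exp\{(2n-K)^2/K\}$. Assumptions A1 and A3 hold with $\delta=1$ and $\eta=e^{-4}$. However, $\pi$ is a low-temperature Curie–Weiss law, for which $\tau$ is exponential in $K$ (Levin and Peres, 2017, Chapter 15).

## 4 Example: Markov-Switching Multifractal Model

### 4.1 The Score and the Likelihood

In Example 1, Proposition 2 gives, for all data,

$$\tau\le\bar\tau:=\frac{256\,\bar k^3}{\lambda\gamma_1^6}\min\Big\{T,\ \frac{64000\,\bar k^8}{\gamma_1^4}\Big\}.\tag{2}$$

Let $\zeta=(m_0,\bar\gamma,b,\sigma)'$, with $\bar\gamma<1$, and let $L_T=T^{-1}\log Z$. Write $U(s)$ for $T^{-1}$ times the gradient in $\zeta$ of the joint log-density of the returns and the path $s$. When the data are generated at $(\zeta,\bar k)$, the observed and latent information matrices are

$$I_T=T\operatorname{Var}(\partial L_T/\partial\zeta),\qquad I_T^*=T\operatorname{Var}(U).$$

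**Proposition 3:** *In Example 1, let $\hat\Delta_H$ be the average of $U$ over the updates in $H$ sweeps of the stationary sampler. Then $E[\hat\Delta_H\mid y]=\partial L_T/\partial\zeta$ for all data. If the data are generated at $(\zeta,\bar k)$, then*

$$I_T\preceq\operatorname{Var}\big(\sqrt T\,\hat\Delta_H\big)\preceq I_T+\frac{2\bar\tau}{H}\,(I_T^*-I_T).$$

The last term plays the role of the $1/H$ simulation penalty in CFR, and $\bar\tau$ is bounded in $T$. The quantity being simulated is now the true score. Proposition 2 bounds the burn-in needed to approach stationarity.

Comparing values of $\bar k$ requires the likelihood itself, which the same sampler provides.

**Proposition 4:** *In Example 1, for any data and $\epsilon\in(0,1)$, there is an estimator $\hat Z$ with $\Pr(|\log\hat Z-\log Z|\le\epsilon)\ge3/4$. It uses a number of Gibbs updates that is polynomial in $\bar k$, $T$, $1/\gamma_1$, $1/\lambda$ and $1/\epsilon$.*

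### 4.2 Exact Evaluation

Hameedi (2026) proposes a polynomial-time MSM filter, described as exact, that propagates the marginal laws of the components. The next result rules out polynomial-time exact evaluation, unless every counting problem in #P can be solved in polynomial time.

**Proposition 5:** *Consider Example 1 with Gaussian innovations, rational parameters and rational data. Computing $Z$ with absolute error at most $2^{-n}$, where $n$ and $\bar k$ are given in unary, is #P-hard under polynomial-time Turing reductions. This remains true when $\gamma_1\ge1/11$ and $m_0\le3/2$.*

On this parameter set, (2) is polynomial in $\bar k$ alone.

## 5 Conclusion

For binomial multipliers, the exponential size of the MSM state space does not by itself slow down the Gibbs sampler. Its relaxation time is bounded by a polynomial in the number of components, the longest duration and the ratio of the multipliers, uniformly over data sets and sample sizes.

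Three questions remain open. The first is the correct order of $\tau$, including whether it depends on $\bar k$ at all when $\gamma_1$ and $m_0$ are fixed. The second concerns multipliers with more than two values, to which our argument does not apply. The third is the mixing of samplers that also update the parameters, which we hold fixed throughout.

## Appendix A: Proofs of Main Results

### A.1 Frames

A *link* joins $(k,t)$ to $(k,t+1)$, and $\delta_l$ denotes the ratio in Assumption A1 for link $l$. A *spell* is a set of sites $\{k\}\times\{t_1,\dots,t_2\}$. Its *inner links* are those with both ends in it.

A *frame* $F$ consists of:

- a family of disjoint spells, whose sites are called *covered*;
- prescribed values at the uncovered sites;
- integers $r_t\ge0$, each with the parity of the number of covered sites at date $t$.

A configuration $s$ *fits* $F$ if it takes the prescribed values. Its *mirror image* $\bar s$ reverses all covered sites, and we put

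$$j^F_t(s)=\sum_{k:\,(k,t)\text{ covered}}(2s_{k,t}-1).$$

For a set $B$ of inner links, let $\Omega_F(B)$ be the set of $s$ that fit $F$, satisfy $|j^F_t(s)|\le r_t$ for all $t$, and change value across exactly those inner links that belong to $B$. Write $\Omega_F=\Omega_F(\emptyset)$. These sets are closed under taking mirror images. Absolute values and inequalities of vectors are read coordinatewise.

**Lemma 1:** *There are weights $\omega(F)\ge0$, finitely many of them nonzero, such that*

$$\pi(s)\pi(s')=\sum_F\omega(F)\,1\{s\in\Omega_F,\ s'=\bar s\}.\tag{3}$$

*If $F/B$ is obtained from $F$ by cutting its spells at the inner links in $B$, then*

$$\omega(F)=\omega(F/B)\prod_{l\in B}(\delta_l^{-1}-1).\tag{4}$$

*Proof.* Fix $s+s'$. This fixes the set $D$ of sites where $s$ and $s'$ differ, and their common values elsewhere. In $\pi(s)\pi(s')$, the site factors depend only on $s+s'$. So do the factors of links with at most one end in $D$.

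A link $l$ with both ends in $D$ contributes

$$P_l(0,0)P_l(1,1)\big[\delta_l+(1-\delta_l)1\{s\text{ is constant across }l\}\big].$$

This is the decomposition of Edwards and Sokal (1988).

Date $t$ contributes $f_t\{(M+j)/2\}f_t\{(M-j)/2\}$, where $M=N_t(s)+N_t(s')$ is fixed and $j=N_t(s)-N_t(s')$. By Assumption A2, this is a nonincreasing function of $|j|$. It is therefore a finite nonnegative combination of indicators $1\{|j|\le r_t\}$, with $r_t\equiv M \pmod 2$.

Expand the product of all these sums. The links at which the second term is chosen join $D$ into spells, so each term is a frame. This gives (3). Cutting at $l$ replaces the factor $1-\delta_l$ by $\delta_l$, which gives (4). $\Box$

A *subframe* $F'$ of $F$ keeps some of the spells and prescribes a constant value on each of the others. Let $c_t$ be the sum of $2s_{k,t}-1$ over the newly prescribed sites of date $t$. The bounds of $F'$ are $r-|c|$, which we require to be nonnegative. The frame $F$ is the only subframe that keeps every spell.

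If $s$ fits $F'$ and $s'$ is its mirror image in $F'$, then

$$j^F(s)=c+j^{F'}(s),\qquad j^F(s')=c-j^{F'}(s).\tag{5}$$

We will use (5) together with the identity $\max(|c+x|,|c-x|)=|c|+|x|$. In particular, pairs $(s,s')\in\Omega_F^2$ correspond one-to-one to pairs $(F',s)$ with $s\in\Omega_{F'}$. Here $F'$ keeps the spells on which $s$ and $s'$ differ.

### A.2 Closed Curves and a Counting Inequality

Represent the spell $\{k\}\times\{t_1,\dots,t_2\}$ by its own copy of the real segment $[t_1-\xi_k,\,t_2+\xi_k]$, where $\xi_k=k/(2K+2)$. Its sites are the integer points of the segment. All endpoints are distinct non-integers, say $x_1<\dots<x_{2n}$.

Add the segments $[x_{2i-1},x_{2i}]$, called *bridges*, and glue segments at common endpoints. Each endpoint belongs to one spell and one bridge, so the result is a disjoint union of closed curves. The real coordinate of a point is called its *time*. A date lies on exactly one bridge if it has an odd number of covered sites, and on none otherwise.

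**Lemma 2:** *Orient each curve in either direction. Give a spell the value 1 if it is traversed forward in time, and 0 otherwise. The resulting configuration belongs to $\Omega_F$. In particular, a frame with $q$ curves has $|\Omega_F|\ge2^q$.*

*Proof.* A closed curve crosses date $t$ equally often in each direction. Hence $j^F_t=0$ if no bridge contains $t$. Otherwise $j^F_t$ is minus the direction of that bridge, and $r_t$ is odd. In both cases $|j^F_t|\le r_t$. $\Box$

The next lemma is a lattice analogue of the inequality of Anderson (1955). Barvinok (2007) proves approximate inequalities of a related kind for integer flows.

**Lemma 3:** *Fix a spell $I$ of $F$ and a vector $v\in\mathbb Z^T$. Let $n_F(v)$ count the configurations that fit $F$, are constant on each spell, equal 1 on $I$, and satisfy $|j^F+2v|\le r$. Then*

$$n_F(v)\le n_F(0)=|\Omega_F|/2 .$$

*Proof.* The equality follows from mirror symmetry. By the same symmetry, $n_F(v)$ also counts the spell-wise constant configurations $s'$ that fit $F$, equal 0 on $I$ and satisfy $|j^F(s')-2v|\le r$. Thus $n_F(v)^2$ counts pairs $(s,s')$, one of each kind.

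Group these pairs by the spells on which they differ, which include $I$, and by their common values elsewhere. By (5), the two constraints together are equivalent to $|j^{F'}(s)+2v|\le r-|c|$. This forces $r-|c|\ge0$, so $F'$ is a subframe. Hence, for every $v$,

$$n_F(v)^2=n_F(v)+\sum_{F'\ne F,\ F'\text{ keeps }I}n_{F'}(v).$$

By induction on the number of spells, the last sum is largest at $v=0$. It is empty when $I$ is the only spell. Therefore

$$n_F(v)^2-n_F(v)\le n_F(0)^2-n_F(0).$$

Lemma 2 gives $n_F(0)\ge1$, and $x^2-x$ is strictly increasing on $[1,\infty)$. So $n_F(v)\le n_F(0)$. $\Box$

### A.3 Frames with Two Configurations

Write $s^U$ for $s$ with the sites in $U$ reversed. Let $E$ be a set of one or two covered sites of the same date $t$. Denote by $B^-(E)$ the inner links joining $E$ to date $t-1$, and by $B^+(E)$ those joining it to date $t+1$.

**Lemma 4:** *Suppose $|\Omega_F|=2$. There are sets $U_0,\dots,U_L$, with $U_0$ empty and $U_L$ the set of covered sites, that have the following properties.*

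1. *The symmetric differences $E_i=U_{i-1}\triangle U_i$ are distinct, and each consists of one or two sites of one date.*
2. *For each $s\in\Omega_F$, the pair $\{s^{U_{i-1}},s^{U_i}\}$ is a move.*
3. *One end of this move is in $\Omega_F(B^-(E_i))$ and the other is in $\Omega_F(B^+(E_i))$, in an order that does not depend on $s$.*

*Proof.* By Lemma 2 there is a single curve, and its two orientations give $\Omega_F$. Its earliest and latest points divide it into two arcs.

We use the mountain-climbing argument (see Goodman, Pach and Yap, 1989). Consider the pairs $(u,u')$ of points, one on each arc, that have equal times. They form a finite graph, whose vertices are the pairs containing a gluing point.

The pair at time $x_1$ and the pair at time $x_{2n}$ have degree one. At any other vertex only one of the two points is a gluing point, because the $x_i$ are distinct. It can move along either of its two segments, and the other point follows in a unique way. So all other vertices have degree two, and a simple path joins the first pair to the last.

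Follow this path. Let $C$ be the part of the curve between $u$ and $u'$ that contains the earliest point. When the common time is not an integer, let $U$ be the set of sites on $C$. This set starts empty and ends as the set of all covered sites.

The two ends of $C$ have the same time, so $C$ crosses each date $t$ equally often in each direction. Hence $\sum_{k:(k,t)\in U}(2s_{k,t}-1)$ equals $j^F_t(s)$ if $C$ contains a bridge point at time $t$, and equals 0 otherwise. Consequently

$$j^F_t(s^U)=\pm j^F_t(s),\tag{6}$$

with the minus sign in the first case. All the bounds $r_t$ are thus respected.

The set $U$ changes when the common time passes a date $t$. It changes by the set $E$ of sites located at $u$ and $u'$. These two points are distinct and at most one is on a bridge, so $|E|$ is 1 or 2. If $|E|=2$, no bridge point at time $t$ enters or leaves $C$. By (6) the count at date $t$ is then unchanged, so the move is a swap.

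The set $E$ determines $(u,u')$. Since the path is simple, no $E$ occurs twice.

Finally, a spell containing neither $u$ nor $u'$ is reversed entirely or not at all. When the common time is just below $t$, the inner links across which $s^U$ changes value are therefore exactly $B^-(E)$. When it is just above $t$, they are exactly $B^+(E)$. $\Box$

### A.4 Proof of Proposition 1: A Weighted Inequality

Fix $g$ and positive numbers $w_1,\dots,w_T$, and put $\kappa=K^2\sum_tw_t^{-1}$. We show that

$$\operatorname{Var}_\pi(g)\le\kappa\,\delta^{-2}\sum_tw_t\,\mathcal E_t(g).\tag{7}$$

Taking $w_t=1$ then gives the first bound in Proposition 1.

For each move, designate an end of smaller $\pi$-probability as its *light end*, breaking ties arbitrarily. If $\{s,s^E\}$ is a move at date $t$ with light end $s$, put $e_E(s)=w_t\{g(s)-g(s^E)\}^2$. Otherwise put $e_E(s)=0$. Define

$$Q(F)=\sum_{s\in\Omega_F}\{g(s)-g(\bar s)\}^2,\qquad \mathcal D(F)=\sum_{E}\ \sum_{\pm}\ \sum_{s\in\Omega_F(B^\pm(E))}e_E(s),$$

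where $E$ ranges over sets of one or two covered sites of one date. We call $(E,\pm,s)$ an *index* of $\mathcal D(F)$.

**Lemma 5:** *Every frame satisfies $Q(F)\le\kappa\,\mathcal D(F)$.*

*Proof.* We use induction on the number of spells. With no spells, $Q(F)=0$. Otherwise $z=|\Omega_F|\ge2$ by Lemma 2.

*Case $z=2$.* The route of Lemma 4 has at most $K(K+1)/2\le K^2$ moves at each date. By the Cauchy–Schwarz inequality, each $s\in\Omega_F$ satisfies

$$\{g(s)-g(\bar s)\}^2\le\kappa\sum_{i=1}^L\big\{e_{E_i}(s^{U_{i-1}})+e_{E_i}(s^{U_i})\big\}.$$

Add this over the two choices of $s$. By Lemma 4, the terms on the right correspond to distinct indices of $\mathcal D(F)$, which proves the claim.

*Case $z>2$.* Let $V$ be the sum over $\Omega_F$ of the squared deviations of $g$ from its average on $\Omega_F$. Then $Q(F)\le4V$. The correspondence following (5) gives

$$\sum_{F'}Q(F')=\sum_{s,s'\in\Omega_F}\{g(s)-g(s')\}^2=2zV\ge\frac z2\,Q(F),$$

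where $F'$ ranges over subframes. This step reflects the fact that conditioning on the sum of two independent copies retains half the variance (Dembo, Kagan and Shepp, 2001). Removing the term $F'=F$ leaves

$$(z/2-1)\,Q(F)\le\sum_{F'\ne F}Q(F').\tag{8}$$

By (5), every index $(E,\pm,s)$ of $\mathcal D(F')$ is also an index of $\mathcal D(F)$. Fix an index of $\mathcal D(F)$, and count the subframes in which it occurs.

Such a subframe is determined by the mirror image $s'$ of $s$ in it. This $s'$ fits $F$, equals $1-s$ on the spells meeting $E$, and is constant on every other spell. By (5), it satisfies $|j^F(s')|\le r$.

Let $s''$ be obtained from $s'$ by setting the spells meeting $E$ to 1. The map $s'\mapsto s''$ is injective. Moreover, $j^F(s')=j^F(s'')+2v$ for an integer vector $v$ that depends only on the index. By Lemma 3, with $I$ a spell meeting $E$, there are at most $z/2$ possibilities. One of them is $F'=F$. Therefore

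$$\sum_{F'\ne F}\mathcal D(F')\le(z/2-1)\,\mathcal D(F).\tag{9}$$

Combine (8), the induction hypothesis and (9), and divide by $z/2-1>0$. $\Box$

By (3) and Lemma 5,

$$2\operatorname{Var}_\pi(g)=\sum_F\omega(F)Q(F)\le\kappa\sum_F\omega(F)\mathcal D(F).$$

Fix $(E,\pm,s)$. Let $B_0$ be the set of all links adjoining $E$ on the chosen side, so that $|B_0|\le2$. For $B\subseteq B_0$, consider the frames in which this index occurs and $B^\pm(E)=B$. On these frames the map $F\mapsto F/B$ is injective, and $s\in\Omega_{F/B}$.

Summing (3) over $s'$ gives $\sum_{F:\,s\in\Omega_F}\omega(F)=\pi(s)$. By (4), the total weight of the frames in which the index occurs is therefore at most

$$\pi(s)\sum_{B\subseteq B_0}\prod_{l\in B}(\delta_l^{-1}-1)=\pi(s)\prod_{l\in B_0}\delta_l^{-1}\le\delta^{-2}\pi(s).$$

There are two sides, and $\sum_{E,s}\pi(s)e_E(s)=\sum_tw_t\mathcal E_t(g)$. This proves (7).

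### A.5 Proof of Proposition 1: Uniformity in the Sample Size

We use the method of Knabe (1988), with unequal weights as in Gosset and Mozgunov (2016). Work in $L^2(\pi)$. For a set $W$ of dates, let $\Pi_W$ be conditional expectation given all sites whose dates are outside $W$.

Put $h_t=\mathrm{Id}-\Pi_{\{t\}}$, with $h_t=0$ outside $1,\dots,T$, and let $A=\sum_th_t$. The $h_t$ are orthogonal projections. If $|t-t'|\ge2$, dates $t$ and $t'$ are conditionally independent given the others. Then $h_t$ and $h_{t'}$ commute, and $h_th_{t'}\succeq0$.

Conditionally on the outside, an interval of dates again follows a model of the form (1), with the boundary transitions absorbed into $\nu$. We can thus apply (7) conditionally and take expectations. For a single date we obtain the first inequality in

$$K^{-2}\|h_tg\|^2\le\mathcal E_t(g)\le2K^2\|h_tg\|^2.\tag{10}$$

The second holds because $\mathcal E_t(g)=\mathcal E_t(h_tg)$ and each configuration has at most $K^2$ moves at date $t$.

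Set

$$\alpha=\frac{\delta^2}{2K^4},\qquad \ell=\lceil36/\alpha\rceil\le37/\alpha,\qquad \psi_i=(\ell-|i|)_+^{2/3},\qquad R(d)=\sum_i\psi_i\psi_{i+d}.$$

Since $\psi$ is a positive combination of indicators of centered intervals, $R(d)$ is nonincreasing in $|d|$. For $1\le i\le\ell$ we have $i^{2/3}\ge i\ell^{-1/3}$ and $i^{2/3}-(i-1)^{2/3}\le i^{-1/3}$. Also $\sum_{i\le\ell}i^{-2/3}\le3\ell^{1/3}$ and $R(0)-R(1)=\frac12\sum_i(\psi_{i+1}-\psi_i)^2$. These facts give

$$\sum_{|i|<\ell}\psi_i^{-1}\le6\ell^{1/3},\quad \sum_i\psi_i\ge\ell^{5/3},\quad R(0)-R(1)\le3\ell^{1/3},\quad R(1)\le2\ell^{7/3}.$$

For $u\in\mathbb Z$, put $A_u=\sum_t\psi_{t-u}h_t$, and let $W$ be the set of dates with $|t-u|<\ell$. Apply (7) on $W$ with $w_t=\psi_{t-u}$, and then use (10). This gives

$$A_u\succeq\frac{\alpha}{6\ell^{1/3}}(\mathrm{Id}-\Pi_W).$$

Since $A_u$ vanishes on the range of $\Pi_W$, it follows that $A_u^2\succeq\alpha A_u/(6\ell^{1/3})$. Summing over $u$,

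$$\frac{\alpha\ell^{4/3}}{6}A\preceq\sum_uA_u^2=\sum_{t,t'}R(t-t')h_th_{t'}\preceq R(1)A^2+\{R(0)-R(1)\}A .$$

Every nonzero eigenvalue of $A$ is therefore at least

$$\frac{\alpha\ell/6-3}{2\ell^2}\ge\frac{3}{2\ell^2}\ge\frac{\alpha^2}{1000}.$$

By (7) and (10), the kernel of $A$ consists of the constants. Hence

$$\operatorname{Var}_\pi(g)\le\frac{1000}{\alpha^2}\sum_t\|h_tg\|^2\le\frac{4000K^{10}}{\delta^4}\sum_t\mathcal E_t(g),$$

which is the second bound in Proposition 1. $\Box$

### A.6 Proof of Proposition 2

Route a swap $\{s,s'\}$ through the configuration $s^+$ in which both sites equal 1. Its squared difference is at most twice the sum of the squared differences of the two flips. By Assumption A3,

$$\min\{\pi(s),\pi(s')\}\le\pi(s)\le\eta^{-1}\min\{\pi(s),\pi(s^+)\},$$

and likewise for $s'$. Each flip is used by at most $K-1$ swaps. So $\sum_t\mathcal E_t(g)$ is at most $2K/\eta$ times its flip terms.

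In $\sum_iE_\pi\operatorname{Var}_i(g)$, a flip whose ends have probabilities $p$ and $p'$ has coefficient $pp'/(p+p')\ge\min(p,p')/2$. Proposition 1 now gives $\tau\le4K\Lambda/\eta$.

Assumption A3 also gives $\pi(s)\le\eta^{-n}\pi(\mathbf 1)$ when $s$ has $n$ zeros. Summing over $s$ yields $\pi(\mathbf 1)\ge(\eta/2)^{KT}$.

The update kernel is an average of orthogonal projections, so its spectrum is nonnegative. After $H$ sweeps from $\mathbf 1$, the total variation distance is therefore at most $\pi(\mathbf 1)^{-1/2}e^{-H/\tau}$. $\Box$

## Appendix B: Details for the Example in Section 4

### B.1 Proof of Proposition 3

Differentiating the finite sum that defines $Z$ gives $\partial L_T/\partial\zeta=E_\pi U$.

Given the data, the autocorrelation of any linear combination of $U$ after $i$ updates is at most $\{1-1/(KT\bar\tau)\}^i$. Summing the covariances gives

$$\operatorname{Var}(\hat\Delta_H\mid y)\preceq\frac{2\bar\tau}{H}\operatorname{Var}_\pi(U).$$

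When the data come from the model, $T\,E\operatorname{Var}_\pi(U)=I_T^*-I_T$. The law of total variance completes the proof. $\Box$

### B.2 Proof of Proposition 4

We follow Jerrum, Valiant and Vazirani (1986) and Chib (1995). Order the $n=KT$ sites, and let $q_i$ be the probability that site $i$ equals 1 given that all earlier sites do. Then $Z$ is the joint density of the data and the path $\mathbf 1$, which is explicit, divided by $\prod_iq_i$.

Assumption A3 gives $q_i\ge\eta/2$. Conditioning sites to equal 1 preserves Assumptions A1–A3, so Proposition 2 applies to each conditional law.

Estimate each $q_i$ by a frequency over $J=\lceil128n/(\eta\epsilon^2)\rceil$ independent runs. With exact draws, the product of these frequencies is unbiased. Its relative variance is at most

$$\{1+2/(\eta J)\}^n-1\le\epsilon^2/32 .$$

By Chebyshev's inequality, its relative error exceeds $\epsilon/2$ with probability at most $1/8$.

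Running each chain to total variation distance $1/(8nJ)$ adds at most $1/8$ to the failure probability. By Proposition 2 and (2), the total number of updates is polynomial. $\Box$

### B.3 Proof of Proposition 5

Counting the perfect matchings of a graph is #P-hard (Valiant, 1979). Let the graph have $K=2m$ vertices, adjacency matrix $G$ and $\mathrm{pm}(G)$ perfect matchings. We compute $\mathrm{pm}(G)$ from polynomially many likelihood evaluations with $\bar k=K$.

*Frequencies.* Put $b=1+1/K$, $\rho_k=1-\gamma_k$ and $d=1+K+\binom K2$. The $d$ quantities $1$, $\rho_k$ and $\rho_k\rho_l$ $(k<l)$ are distinct polynomials in $\bar\gamma$ of degree at most two. Among any $d^2$ values of $\bar\gamma$, at least one therefore makes them distinct numbers.

Find such a value among $d^2$ equally spaced rationals in $[1/4,1/2]$. Then $\gamma_1\ge1/(4e)>1/11$. By interpolation, compute a rational polynomial $C(x)=\sum_{t=1}^dc_tx^t$ with

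$$C(1)=C(\rho_k)=0,\qquad C(\rho_k\rho_l)=G_{kl}\quad(k<l).$$

*What the likelihood determines.* Use dates $0,\dots,d$. For rational $\lambda\in(2/3,1)$, take $m_0=2/(1+\lambda^2)<3/2$ and $\sigma=(2-m_0)^{-m}$. Put $x_t=y_t^2/2$ and $S=\sum_tN_t$. Up to a known power of $2\pi$, the likelihood is

$$\mathcal Z(x)=E\Big[\lambda^{S}\exp\Big(-\sum_tx_t\lambda^{2N_t}\Big)\Big],$$

where the expectation is over the unconditional latent chain. This function is 1-Lipschitz in each $x_t\ge0$. Rational data therefore suffice to evaluate it, to any precision, at any rational $x\ge0$.

Write $c=c^+-c^-$ with $c^\pm\ge0$, and consider

$$(u_0,u_1,u_2)\mapsto\mathcal Z(u_0,\ u_1c^++u_2c^-)$$

on the nonnegative orthant. Its derivatives of order $i$ are bounded by $(1+\|c\|_1)^i$. Forward differences with an exponentially small step thus give its derivatives of order at most $K+m$ at the origin, to polynomially many bits. These derivatives are rational with a known common denominator of polynomial length, so rounding recovers them exactly.

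Linear combinations of them give, for $i=0,\dots,K$,

$$E\Big[\lambda^{2iN_0}\,\lambda^{S}\Big(\sum_{t=1}^dc_t\lambda^{2N_t}\Big)^m\Big].$$

The functions $n\mapsto\lambda^{2in}$ span all functions on $\{0,\dots,K\}$. Solving a Vandermonde system therefore gives

$$\Phi(\lambda)=E\Big[(-1)^{N_0}\,\lambda^{S}\Big(\sum_{t=1}^dc_t\lambda^{2N_t}\Big)^m\Big].$$

This is a polynomial in $\lambda$ of degree at most $K(d+1)+K^2$. We recover its coefficients by interpolation.

*Extracting the matchings.* Put $\chi_{k,t}=(-1)^{s_{k,t}}$. Then $E\chi_{k,0}=0$, $E\chi_{k,0}\chi_{k,t}=\rho_k^t$ and $(-1)^{N_0}=\prod_k\chi_{k,0}$. Expand $\Phi$ using

$$\lambda^{p\,s_{k,t}}=\frac{1+\lambda^p}{2}+\frac{1-\lambda^p}{2}\,\chi_{k,t},\qquad p=1,2 .$$

The components are independent. A term therefore has mean zero unless the second summand is chosen at least once for every component. Each such choice contributes a factor of order $1-\lambda$. At the lowest order, $(1-\lambda)^K$, each component is chosen exactly once.

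These choices partition the components into a set $J_0$, chosen in the factor $\lambda^S$, and sets $J_1,\dots,J_m$, chosen in the $m$ copies of the sum. To leading order, copy $i$ contributes

$$(1-\lambda)^{|J_i|}\,C\Big(\prod_{k\in J_i}\rho_k\Big).$$

This vanishes when $|J_i|\le1$. Since $K=2m$, each surviving term has $J_0=\emptyset$, and $J_1,\dots,J_m$ form an ordered perfect matching of the graph. Hence

$$\Phi(\lambda)=m!\,\mathrm{pm}(G)\,(1-\lambda)^K+O\big((1-\lambda)^{K+1}\big),$$

and the coefficients of $\Phi$ determine $\mathrm{pm}(G)$. $\Box$
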